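# Forecasting unstable ARMA processes and the consistency of predictive least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Predictive least squares (PLS) selects the model whose past one-step forecasts have the smallest accumulated squared error. Rissanen suggested in 1986 that this rule is consistent for ARMA processes. We prove that it is strongly consistent for the differencing operator and both orders of an ARIMA process. The unit roots may have any location and multiplicity. The fitted models may be unidentifiable, and their moving average roots may reach the unit circle. The disturbances are i.i.d., with a continuous distribution and a finite moment of some order above two.

The result follows from an almost sure classification of the accumulated forecast cost of every candidate. An underfitted model costs at least a multiple of $T$. Differencing $k$ times too often costs $T^{1-1/(2k)}$ up to logarithmic factors. An identifiable correct model costs an explicit multiple of $\log T$. A model with a redundant common factor costs more than every multiple of $\log T$. In particular, PLS is consistent although its equivalence with BIC breaks down.

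## 1. Introduction

A forecaster who follows Box and Jenkins must decide how to difference the series and which two orders to fit. Suppose that

$$U(B)\phi(B)y_t=b_0(B)\epsilon_t,\qquad t\ge1, \tag{1}$$

where $B$ is the backshift operator. All lag polynomials are real with constant term 1. The zeros of $U$ lie on the unit circle. The polynomials $\phi$ and $b_0$ are coprime, have degrees $p_0$ and $q_0$, and have all their zeros outside the circle.

A *candidate* is a triple $(D,p,q)$, where $D$ has all its zeros on the unit circle. Ordinary and seasonal differences are examples. Put $w_t=D(B)y_t$ for $t>\deg D$. For $\theta=(a,b)$, compute residuals from $b(B)e_t(\theta)=a(B)w_t$, with earlier values of $w$ and $e$ set to zero. The conditional least squares estimate $\hat\theta_n$ is any measurable minimizer of

$$S_n(\theta)=\sum_{t\le n}e_t(\theta)^2$$

subject to $\deg a\le p$, $\deg b\le q$ and $b(z)\ne0$ for $|z|<1$. A minimizer exists because $b$ ranges over a compact set and, for each $b$, the problem is a linear regression whose nonzero regressors are linearly independent by triangularity.

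The forecast $\hat y_t=y_t-e_t(\hat\theta_{t-1})$ depends only on the past. For a fixed $t_0>\deg D$, define

$$PLS_T=\sum_{t=t_0}^T(y_t-\hat y_t)^2,\qquad C_T=\sum_{t=t_0}^T(y_t-\hat y_t-\epsilon_t)^2 .$$

Chow's theorem [5] says that a sum of martingale differences converges a.s. on the set where their conditional absolute moments of some order in $[1,2]$ are summable. With Kronecker's lemma it gives

$$PLS_T=\sum_{t=t_0}^T\epsilon_t^2+(1+o(1))C_T+O(1)\quad a.s. \tag{2}$$

Candidates are therefore ranked by their costs $C_T$.

Rissanen [13] introduced PLS with ARMA models in view. Its strong consistency for stationary autoregressions was proved by Hannan, McDougall and Poskitt [9] and by Hemerly and Davis [10]. Wei [16] treated unstable autoregressions and established an equivalence with BIC. Wei [15] had found the limit in probability of $C_T/\log T$ for such processes. Lin and Wei [12] obtained the almost sure limit for simple roots at $\pm1$, and their simulations single out overdifferencing as the most harmful specification error.

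Less is known when moving average terms are fitted. Gerencsér [6] obtained the cost $(p+q)\sigma^2\log T$ for identifiable stationary models. Lai and Lee [11] extended PLS to nonlinear stochastic regressions under regularity conditions. Chan, Huang and Ing [3] derived mean squared prediction errors for identifiable models of any integration order.

To our knowledge, these results do not cover the difficult candidates in a Box–Jenkins search. If both orders are too large, the parameter is not identified, and the spurious roots can drift to the unit circle (Hannan [8]). Hannan's consistency theorem for information criteria [7] excludes this by keeping the moving average roots away from the circle. If the series is overdifferenced, the true moving average polynomial itself has a unit root.

This paper treats all candidates. The main new argument concerns common factors, for which $\hat\theta_n$ has no usable expansion. We show that the best-fitting parameter is, most of the time, many standard errors away from the truth. We then show that this forces the least squares fit to be revised so often that $C_T/\log T\to\infty$.

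Section 2 proves the main theorem. Section 3 applies it to model selection, and Section 4 concludes.

## 2. Main theorem

Assume that $\epsilon_1,\epsilon_2,\dots$ are i.i.d. and independent of the initial values in (1). They have mean zero, variance $\sigma^2>0$, and $E|\epsilon_1|^\alpha<\infty$ for some $\alpha>2$. In the lemmas and proofs we take $\sigma=1$ and $\alpha\le3$.

Fix a candidate. Let $D_0$ be the greatest common divisor of $D$ and $U$, and put

$$D_1=D/D_0,\qquad a_1=U\phi/D_0,\qquad b_1=b_0D_1,\qquad r=\min(p-\deg a_1,\ q-\deg b_1).$$

The polynomials $a_1$ and $b_1$ are coprime. Let $k$ be the largest multiplicity of a zero of $D_1$, with $k=0$ if $D_1=1$. Thus $k$ measures overdifferencing, and $r$ is the degree available for a redundant common factor.

Shift time so that the first available difference is $w_1$, and condition on everything before that time. Let $\mathcal F_t=\sigma(\epsilon_1,\dots,\epsilon_t)$. We identify a sequence $x$ with the power series $\sum_{t\ge1}x_tz^t$, so products are convolutions. Write $\langle x,x'\rangle_n=\sum_{t\le n}x_tx'_t$ and $\|x\|_n^2=\langle x,x\rangle_n$.

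We have $U\phi y=b_0\epsilon+z\pi_0$ and $w=Dy+z\pi$, where the polynomials $\pi_0$ and $\pi$ are now fixed. The coefficients of $\pi$ are an invertible triangular transform of the $\deg D$ observations lost in differencing. Hence

$$w=\frac{b_1}{a_1}(\epsilon+\tau),\qquad \tau=\frac{z\pi_0}{b_0}+\frac{z\pi a_1}{b_1}. \tag{3}$$

It follows that $e(\theta)=\epsilon+f(\theta)$, where

$$f=g\epsilon+d,\qquad g=\frac{N}{a_1b},\qquad N=ab_1-a_1b,\qquad d=(1+g)\tau. \tag{4}$$

Let $\mathcal R$ consist of the series

$$\frac{zP(z)}{\prod_{i=1}^M(1-\mu_iz)},\qquad \deg P<M,\quad |\mu_i|\le1,$$

with real numerator and denominator. Fix $M$ so large that $\mathcal R$ contains every $g$, $d$ and $g\tau$ from (4), and the other rational series of bounded degree used below. We write $|P|$ for the Euclidean norm of the coefficients of $P$.

The positive constants $c,C$ may change from line to line, but never depend on $n$ or on the element of $\mathcal R$. The letter $L$ denotes a factor $C(\log n)^C$, with the same convention. "Eventually" means almost surely for all large $n$.

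The first lemma is an elementary inequality of Turán and Nikolskii type; see [1] for that subject.

**Lemma 1.** *For $g\in\mathcal R$, $j\ge1$ and $n\ge m\ge M$,*

$$g_j^2\le C\|g\|_j^2/j,\qquad \|g\|_n\le(n/m)^C\|g\|_m,\qquad c|P|\le\|g\|_M\le C|P|.$$

*For each $A>0$, every subset of $\{g\in\mathcal R:\|g\|_n\le n^A\}$ has an $n^{-A}$-net for $\|\cdot\|_n$ with $n^{O(1)}$ points.*

*Proof.* Let $F$ be the forward shift. The sequence $g$ is annihilated by $\prod(F-\mu_i)$, and hence by $\prod(F^\ell-\mu_i^\ell)$ for every $\ell\ge1$. Therefore

$$g_j^2\le4^M\sum_{i=1}^Mg_{j-i\ell}^2,\qquad j>M\ell .$$

Averaging over $\ell$ gives $g_j^2\le C\|g\|_{j-1}^2/j$ for $j>M$. This yields the first inequality. It also gives $\|g\|_j^2\le(1+C/j)\|g\|_{j-1}^2$, which yields the second.

The third holds because $P$ and $(g_1,\dots,g_M)$ are related by a bounded triangular matrix with unit diagonal. Finally, on the set in question, the $2M$ coefficients of the numerator and denominator are polynomially bounded, and $(g_1,\dots,g_n)$ is an $n^{O(1)}$-Lipschitz function of them. □

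We shall use the following maximal inequality. Let $\mathcal V\subset\mathbb R^n$ have $n^{O(1)}$ elements, each satisfying $|v_j|\le\bar v_j$. For independent centered $x_j$ with bounded $\alpha$th moments,

$$\Big\|\max_{v\in\mathcal V}\Big|\sum_jv_jx_j\Big|\Big\|_{L^\alpha}\le C\sqrt{\log n}\,\Big(\sum_j\bar v_j^2\Big)^{1/2}. \tag{5}$$

To see this, symmetrize, apply Hoeffding's inequality to the random signs, and apply Minkowski's inequality in $L^{\alpha/2}$ to $\sum\bar v_j^2x_j^2$.

**Lemma 2.** *Let $H_t=\sup\{|(g\epsilon)_t|:g\in\mathcal R,\ \|g\|_t\le1\}$. Eventually,*

$$\sum_{t\le n}H_t^2\le Ln,\qquad \max_{t\le n}(1+|\epsilon_t|)H_t\le Ln^{1/\alpha},$$

*and for all $g,d\in\mathcal R$,*

$$\|g\epsilon\|_n^2\le Ln\|g\|_n^2,\qquad |\langle\epsilon,d\rangle_n|\le L\|d\|_n .$$

*Proof.* Lemma 1 and (5), with envelope $Cj^{-1/2}$, give $\|H_t\|_{L^\alpha}\le C\log(t+1)$. Also, $H_t$ is independent of $\epsilon_t$. Markov's inequality and the Borel–Cantelli lemma along $n=2^i$ give the first two bounds. The third follows from the first.

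For the last, take a net of $\{d\in\mathcal R:\|d\|_{2^{i+1}}\le1\}$ and truncate its elements at every $n\in[2^i,2^{i+1}]$. Apply (5) to these vectors and use Markov's inequality and Borel–Cantelli again. Then use $\|d\|_{2^{i+1}}\le C\|d\|_n$. □

The next proof uses the block small-ball method of Simchowitz et al. [14].

**Lemma 3.** *There is $c_0>0$, depending only on the law of $\epsilon_1$, such that for $\mathcal F_m$-measurable $g,d\in\mathcal R$ and $f=g\epsilon+d$,*

$$\Pr\Big(\sum_{m<t\le m+2\ell}f_t^2\ge c_0\ell\|g\|_\ell^2\ \Big|\ \mathcal F_m\Big)\ge c_0. \tag{6}$$

*Let $\ell_n=\lfloor n/\log^2n\rfloor$. Eventually, for all $g,d\in\mathcal R$,*

$$\|f\|_n^2\ge cn\|g\|_{\ell_n}^2, \tag{7}$$

$$L^{-1}\|f\|_n^2\le n\|g\|_n^2+\|d\|_n^2\le L\|f\|_n^2. \tag{8}$$

*Proof.* For (6), normalize $\|g\|_\ell=1$ and let $m+\ell<t\le m+2\ell$. Given $\mathcal F_{t-\ell-1}$, we have $f_t=x+\sum_{j\le\ell}g_j\epsilon_{t-j}$ with $x$ fixed. Its second moment is $x^2+1$, and its $\alpha$th absolute moment is at most $C(x^2+1)^{\alpha/2}$. By the Paley–Zygmund inequality, $|f_t|\ge1/2$ with probability at least $c$. The proportion of these times at which $|f_t|\ge1/2$ is therefore at least $c/2$ with probability at least $c/2$. This proves (6).

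For (7), normalize $\|g\|_{\ell_n}=1$. Then $\|g\|_n\le L$ and $\|g\epsilon\|_n\le L\sqrt n$, so we may assume $\|d\|_n\le n$. For a fixed pair $(g,d)$, apply (6) on consecutive blocks of length $2\ell_n$. By Azuma's inequality, (7) fails with probability at most $e^{-c\log^2n}$. This is summable after a union bound over an $n^{-1}$-net of pairs. Lemma 2 extends the bound from the net to all pairs.

Now (8) follows from (7), Lemmas 1 and 2, and $d=f-g\epsilon$. □

**Lemma 4.** *Eventually, $|\langle\epsilon,g\epsilon\rangle_n|\le C\sqrt{\log n}\,\|g\epsilon\|_n$ for all $g\in\mathcal R$. If $g$ is restricted to a fixed finite-dimensional linear space $\mathcal L\subset\mathcal R$, then $\log n$ may be replaced by $\log\log n$.*

*Proof.* Let $2^i\le n\le2^{i+1}$. Put $x_i=i$ for the first assertion and $x_i=\log i$ for the second. Normalize $\|g\epsilon\|_n^2=x_i$. By (8) and Lemma 1, $g$ lies in a nonrandom ball $\|g\|_{2^{i+1}}^2\le L2^{-i}$.

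This ball has a net with at most $e^{Cx_i}$ points such that passing to the net changes $\langle\epsilon,g\epsilon\rangle_n$ and $\|g\epsilon\|_n$ by at most 1. In the first case, take mesh $4^{-i}$ and use Lemmas 1 and 2. In the second, the first assertion shows that mesh $2^{-i/2}/L$ suffices, and a volume bound in $\mathcal L$ gives the size.

Since $e^{\min(x,1)}\le1+x+x^2$, for each $g$ in the net and each sign,

$$\exp\sum_{t\le n}\Big[\min\{\pm\epsilon_t(g\epsilon)_t,1\}-(g\epsilon)_t^2\Big]$$

is a supermartingale. By the maximal inequality and Borel–Cantelli, all these exponents are at most $Cx_i$ for large $i$. The truncation is inactive, because $|\epsilon_t(g\epsilon)_t|\le Ln^{1/\alpha-1/2}$ by Lemma 2. Thus $|\langle\epsilon,g\epsilon\rangle_n|\le Cx_i$. □

Define the gain of a filter by

$$\Gamma_n(g)=\|\epsilon\|_n^2-\|\epsilon+g\epsilon\|_n^2=-2\epsilon'G\epsilon-|G\epsilon|^2 .$$

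Here $G$ is the strictly lower triangular $n\times n$ matrix with $g_j$ on its $j$th subdiagonal. Its Frobenius norm satisfies $\|G\|_F^2\le n\|g\|_n^2$. The next lemma reduces the study of maximal gains to the Gaussian case. It uses Lindeberg's method with a smoothed maximum, as in Chatterjee [4].

**Lemma 5.** *Let $\mathcal G\subset\{g\in\mathcal R:n\|g\|_n^2\le\log^2n\}$ be nonrandom. Let $X=\sup_{\mathcal G}\Gamma_n$, and let $X^*$ be the same supremum for standard normal disturbances. For large $n$ and all $x$,*

$$\Pr(X>x+1)\le\Pr(X^*>x)+n^{-c},$$

*and the same holds with $X$ and $X^*$ interchanged.*

*Proof.* Replace $\mathcal G$ by an $n^{-3}$-net of polynomial size. This changes either supremum by $o(1)$ unless the sum of squared disturbances exceeds $n^2$, which has probability at most $1/n$.

With $\beta=\log^2n$, the quantity $\beta^{-1}\log\sum_ge^{\beta\Gamma_n(g)}$ is within $o(1)$ of the maximum. Compose it with a smooth step rising from 0 at $x+1/4$ to 1 at $x+3/4$, and call the result $\Phi$. As a function of the vector of gains with the supremum norm, $\Phi$ has its first three derivatives bounded by $L$.

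Replace the disturbances by normal variables one at a time. As a function of coordinate $t$, with value $y$, the gain is a constant plus $u_gy-v_gy^2$. Here $0\le v_g\le L/n$, and $u_g$ is linear in the other coordinates. By Lemma 1, its coefficient at coordinate $s$ is at most

$$2|g_{|t-s|}|+2\|g\|_n^2\le L(n|t-s|)^{-1/2}$$

in absolute value. By (5), $R=\max_g(|u_g|+\sqrt{v_g})$ satisfies $ER^\alpha\le Ln^{-\alpha/2}$. It is independent of coordinate $t$.

The difference between $\Phi$ and its quadratic Taylor polynomial at $y=0$ is at most $L|Ry|^3$ when $|Ry|\le1$, and at most $L|Ry|^2$ otherwise. It is therefore at most $L|Ry|^\alpha$. The first two moments of the exchanged variables agree, so the total change in $E\Phi$ is at most $Ln^{1-\alpha/2}$. □

In the next two lemmas, $k=0$ and $r\ge1$. Put

$$W_n=n^{\lfloor r/2\rfloor}(\log n)^{r-2\lfloor r/2\rfloor}.$$

Fix $\rho\in(0,1)$ larger than the moduli of the reciprocal zeros of $b_0$. Let $\mathcal B_n(K)$ be the set of filters $g(\theta)$ such that $n\|g\|_n^2\le K$ and $b$ has at most $r$ reciprocal zeros of modulus above $\rho$. The lemmas show that these filters fall short of the best gain by a fixed proportion.

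**Lemma 6.** *For each $K$ there are $\delta,c>0$ such that, for large $n$,*

$$\Pr\Big(\sup_{\mathcal B_n(K)}\Gamma_n>2(1-\delta)\log W_n\Big)\le(\log n)^{-c}.$$

*Proof.* By Lemma 5 we may take $\epsilon$ Gaussian. Constants may depend on $K$.

First consider one strictly lower triangular $G$ with $\|G\|_F\le C$. The eigenvalues $\lambda_i$ of $(I+G)'(I+G)$ have product 1 and sum $n+\|G\|_F^2$. Hence

$$\sum_i(\lambda_i-1-\log\lambda_i)=\|G\|_F^2\le C.$$

It follows that $c\le\lambda_i\le C$ and $\sum(\lambda_i-1)^2\le C$. Since also $\sum(\lambda_i-1)\ge0$, there is $\gamma\in(0,1)$ for which

$$Ee^{(1+2\gamma)\Gamma_n/2}=\prod_i\{1+(1+2\gamma)(\lambda_i-1)\}^{-1/2}\le C. \tag{9}$$

We next cover $\mathcal B_n(K)$ by $O(W_n)$ smooth families. For $g\in\mathcal B_n(K)$, put $\nu_i=e^{-1/n}\mu_i$. The Takenaka–Malmquist functions

$$\psi_i(z)=\frac{\sqrt{1-|\nu_i|^2}}{1-\nu_iz}\prod_{j<i}\frac{z-\bar\nu_j}{1-\nu_jz},\qquad 1\le i\le M,$$

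are orthonormal on the unit circle. They span the functions $P/\prod(1-\nu_iz)$ with $\deg P<M$. Lemma 1 gives $\sum g_j^2e^{-2j/n}\le C/n$. Thus, for some $v\in\mathbb C^M$ with $|v|\le C$,

$$g_j=n^{-1/2}e^{j/n}\operatorname{Re}\Big([z^{j-1}]\sum_iv_i\psi_i\Big), \tag{10}$$

where $[z^{j-1}]$ extracts a coefficient.

Call a disc with center $\nu^\circ$ and radius $(1-|\nu^\circ|)/4$ a cell. The disc $|\nu|\le e^{-1/n}$ is covered by $O(n)$ cells, its real diameter by $O(\log n)$ cells, and the disc $|\nu|\le\rho$ by $O(1)$ cells. The $\nu_i$ coming from $a_1$ are fixed. At most $r$ of the others come from reciprocal zeros of modulus above $\rho$, and the nonreal ones among these occur in conjugate pairs. So the possible $(\nu_i)$ are covered by

$$C\sum_{j\le r/2}n^j(\log n)^{r-2j}\le CW_n$$

products of cells.

On one product, write $\nu_i=\nu_i^\circ+(1-|\nu_i^\circ|)u_i$. Formula (10) defines a matrix $G(u,v)$ on the fixed convex domain $|u_i|\le1/4$, $|v|\le C$. On the unit circle, $|1-\nu_iz|\ge1-|\nu_i|\ge\frac34(1-|\nu_i^\circ|)$. Hence each derivative of $\psi_i$ in the real coordinates of $u$ is bounded there by $C|\psi_i|$. Therefore $G$ and its derivatives of any fixed order have bounded Frobenius norms. These matrices have zero diagonal, so the derivatives of $\Gamma_n$ have bounded moments of every order.

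Let $\Phi=e^{(1+\gamma)\Gamma_n/2}$. By (9) and Hölder's inequality, each derivative of $\Phi$ has bounded expected absolute value. Sobolev's inequality bounds $\sup\Phi$ by a constant times the sum of the $L^1$ norms of its derivatives of order at most $4M+1$. So $E\sup\Phi\le C$ on each product, and

$$\Pr\Big(\sup_{\mathcal B_n(K)}\Gamma_n>x\Big)\le CW_ne^{-(1+\gamma)x/2}.$$

Take $\delta=\gamma/4$ and use $W_n\ge\log n$. □

**Lemma 7.** *For each $\delta>0$ there are $c>0$ and nonrandom sets $\mathcal T_n$ of filters $g(\theta)$, with $n\|g\|_n^2\le\log^2n$, such that for large $n$,*

$$\Pr\Big(\max_{\mathcal T_n}\Gamma_n<2(1-\delta)\log W_n\Big)\le(\log n)^{-c}.$$

*Proof.* Again take $\epsilon$ Gaussian. Fix a small $\gamma>0$. We construct $J$ groups, each containing $m$ sequences $u^i$ of unit $\ell^2$ norm.

If $r=1$, let $J=1$, $m=\lfloor\log n/(2\log\log n)\rfloor$ and

$$u^i_j\propto\{1-(\log n)^{-i}\}^{j},\qquad 1\le i\le m .$$

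If $r\ge2$, let $J=\lfloor r/2\rfloor$, $m=\lfloor n^{1-2\gamma}/J\rfloor$ and

$$u^i_j\propto(1-n^{\gamma-1})^j\cos(j\omega_i),\qquad \omega_i=1+i\,n^{2\gamma-1},\quad 1\le i\le Jm.$$

Summing geometric series shows that distinct sequences have inner product $O((\log n)^{-1/2})$ in the first case and $O(n^{-\gamma})$ in the second. In both cases $\sum_j|u_j^i|\le Cn^{(1-\gamma)/2}$ and $\sum_jj(u^i_j)^2\le Cn^{1-\gamma}$. The matrices $G_i$ of the filters $u^i/\sqrt n$ therefore satisfy

$$\|G_i\|_{op}\le Cn^{-\gamma/2},\qquad \operatorname{tr}(G_i'G_l)=\langle u^i,u^l\rangle+O(n^{-\gamma}).$$

Put $\xi_i=\epsilon'G_i\epsilon$. For strictly lower triangular $G$ of small operator norm,

$$\log Ee^{\epsilon'G\epsilon}=-\tfrac12\log\det(I-G-G')=\tfrac12\|G\|_F^2\{1+O(\|G\|_{op})\}.$$

Hence, for $|x|,|y|\le\log n$,

$$\log Ee^{x\xi_i+y\xi_l}=\tfrac12\|xu^i+yu^l\|^2+O(n^{-c}). \tag{11}$$

We use a truncated second moment argument. Let $s^2=2(1-3\gamma)\log m$ and

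$$Y_i=e^{s\xi_i-s^2/2}\,1\{|\xi_i-s|\le\gamma s\}.$$

By (11) and Chernoff's bound, for $i\ne l$,

$$EY_i\ge1-3e^{-\gamma^2s^2/2}-O(n^{-c}),\qquad EY_i^2\le2m^{1-\gamma},\qquad EY_iY_l\le1+O((\log n)^{-1/3}).$$

Apply $\Pr(Y>0)\ge(EY)^2/EY^2$ to the sum over each group. With probability at least $1-(\log n)^{-c}$, every group contains an index with $\xi_i\ge(1-\gamma)s$.

Let $\mathcal T_n$ consist of the filters $g=-sn^{-1/2}(u^{i_1}+\dots+u^{i_J})$, with one index from each group. Then $1+g=\tilde a/\tilde b$, where both polynomials have degree at most $r$ and $\tilde b$ has no zero in the closed unit disc. So $g=g(\theta)$ for the admissible parameter $\theta=(a_1\tilde a,b_0\tilde b)$.

Each such filter has $\|G\|_F^2=(1+o(1))Js^2$ and $\|G\|_{op}\le n^{-c}$. By Gaussian concentration, $|G\epsilon|\le\|G\|_F+1$ for all of them, except with probability $O(1/n)$. For the indices found above,

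$$\Gamma_n(g)\ge2(1-\gamma)Js^2-(1+o(1))Js^2\ge2(1-3\gamma)^3\log W_n .$$

Choose $\gamma$ small enough. □

We can now state the main result.

**Theorem 1.** *For every candidate $(D,p,q)$, the following hold almost surely.*

*(i) If $r<0$, then $\liminf C_T/T>0$.*

*(ii) If $r\ge0$, $k\ge1$ and $\epsilon_1$ has no atoms, then*

$$\liminf\frac{C_T}{T^{1-1/(2k)}}>0,\qquad C_T=O\big(T^{1-1/(2k)}(\log T)^C\big).$$

*(iii) If $r=0$ and $k=0$, then*

$$\frac{C_T}{\log T}\to\sigma^2\Big(p+q+\sum_jm_j^2\Big),$$

*where the $m_j$ are the multiplicities of the distinct complex zeros of $U/D$.*

*(iv) If $r\ge1$ and $k=0$, then $C_T/\log T\to\infty$ and $C_T=O((\log T)^C)$.*

*Proof.* Write $\hat g_n=g(\hat\theta_n)$, $\hat d_n=d(\hat\theta_n)$ and $\hat f_t=f_t(\hat\theta_{t-1})$. Finitely many terms do not matter, so take $C_T=\sum_{t\le T}\hat f_t^2$. Put

$$Q_n=\|\epsilon\|_n^2-S_n(\hat\theta_n),\qquad A_n=\sum_{t\le n}\{S_t(\hat\theta_{t-1})-S_t(\hat\theta_t)\}.$$

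The sequence $A_n$ is nondecreasing. Telescoping, as in the analysis of "follow the leader" [2, Section 3.2], gives

$$\sum_{m<t\le n}(\epsilon_t+\hat f_t)^2=S_n(\hat\theta_n)-S_m(\hat\theta_m)+A_n-A_m. \tag{12}$$

Together with (2), this yields

$$(1+o(1))C_T+O(1)=A_T-Q_T\ge-Q_T. \tag{13}$$

Lemmas 2–4 give $|\langle\epsilon,f\rangle_n|\le L\|f\|_n$. So eventually, for all $\theta$,

$$\tfrac12\|f(\theta)\|_n^2-L\le S_n(\theta)-\|\epsilon\|_n^2\le2\|f(\theta)\|_n^2+L. \tag{14}$$

*Step 1: the upper bounds.* Suppose that for each large $n$ some parameter has $n\|g\|_n^2+\|d\|_n^2\le Cn^\beta$, where $\beta\ge0$. By (8), (14) and Lemma 1, eventually

$$n\|\hat g_n\|_n^2+\|\hat d_n\|_n^2\le Ln^\beta,\qquad f_t(\hat\theta_n)^2\le Ln^{\beta-1}(1+H_t^2)\quad(n<t\le2n). \tag{15}$$

Summing over dyadic blocks with Lemma 2 gives $C_T=O(T^\beta(\log T)^C)$.

If $r\ge0$ and $k=0$, then $\tau$ decays geometrically. The parameter $(a_1,b_0)$ has $g=0$ and $d=\tau$, so $\beta=0$ works.

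If $r\ge0$ and $k\ge1$, let $\delta=n^{-1/(2k)}$, $a=a_1$ and $b(z)=b_0(z)D_1((1-\delta)z)$. Then $1+g$ is a product of factors $(1-\lambda z)/(1-(1-\delta)\lambda z)$ with $|\lambda|=1$. On the unit circle each factor is bounded by 2 and is within $\sqrt\delta$ of 1 in $L^2$. So $\|g\|_n^2\le C\delta$. Since $D_1\tau$ is bounded on the circle,

$$\|d\|_n^2\le C\int_{|z|=1}|D_1((1-\delta)z)|^{-2}|dz|\le C\delta^{1-2k}=Cn\delta .$$

Thus $\beta=1-1/(2k)$ works.

*Step 2: underfitting.* Let $r<0$. Since $a_1$ and $b_1$ are coprime, $N=ab_1-a_1b$ lies in an affine space that does not contain zero. Hence $|N|\ge c$, and $\|g\|_M\ge c$ for all $\theta$. Part (i) follows from (7), (14) and (13).

*Step 3: overdifferencing.* Let $\zeta$ be a zero of $D_1$ of multiplicity $k$. The number $\pi(\zeta)$ is a nonzero linear form in the observations lost in differencing. The last observation appearing in this form contains an independent atomless disturbance. So $\pi(\zeta)\ne0$ almost surely, and by (3), $\tau$ has a pole of order $k$ at $\zeta$.

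Put $\delta=n^{-1/(2k)}$ and $z=(1-\delta)\zeta$. Then $|\tau(z)|\ge c\delta^{-k}$. The strong law for $\sum\zeta^t\epsilon_t$ and Abel summation give $\epsilon(z)=o(\delta^{-1})$.

Suppose that some parameter has $\|f\|_n^2\le\kappa n\delta=\kappa\delta^{1-2k}$, where $\kappa\le1$. By (7), $\|g\|_{\ell_n}^2\le C\kappa\delta$. The coefficients of $g$ and $f$ are $O(t^C)$, uniformly over such parameters. Since $\delta\ell_n\ge n^{1/3}$ for large $n$, the terms beyond $\ell_n$ contribute $o(1)$ to both series at $z$. By the Cauchy–Schwarz inequality,

$$|g(z)|\le C\sqrt\kappa+o(1),\qquad |f(z)|\le\sqrt\kappa\,\delta^{-k}+o(1).$$

For small fixed $\kappa$ and large $n$, this contradicts $f(z)=g(z)\epsilon(z)+(1+g(z))\tau(z)$. Thus eventually $\|f(\theta)\|_n^2>\kappa n^{1-1/(2k)}$ for every $\theta$. Equations (14) and (13) complete (ii).

*Step 4: removal of the initial values.* From now on $k=0$ and $r\ge0$. Suppose that $n\|g\|_n^2\le L$. Then

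$$\|g\tau\|_n\le C\|g\|_n,\qquad \|g\epsilon\|_n\le L,\qquad |\langle g\epsilon,\tau\rangle_n|\le\|g\|_n\sum_t|\tau_t|H_t,$$

and the last series converges. Lemma 2 bounds $\langle\epsilon,g\tau\rangle_n$. Expanding $S_n$ gives, uniformly over these parameters,

$$\|\epsilon\|_n^2-S_n(\theta)=\Gamma_n(g)-s_n+O(L/\sqrt n), \tag{16}$$

where $s_n=2\langle\epsilon,\tau\rangle_n+\|\tau\|_n^2=O(1)$ does not depend on $\theta$.

By (15), this applies to $\hat g_n$. So $\hat g_n$ maximizes $\Gamma_n$ among these filters, up to $O(L/\sqrt n)$. Lemma 4 also gives

$$Q_n\le C\log n\quad\text{eventually}. \tag{17}$$

*Step 5: the identifiable case.* Let $r=0$. If $p+q=0$, then $C_T=\|\tau\|_T^2$ is bounded and (iii) holds. Assume $p+q>0$.

By coprimality, the affine map $(a,b)\mapsto N$ is injective. Without the constraint on the zeros of $b$, it is therefore a bijection onto the polynomials of degree at most $p+q$ vanishing at zero. Let $\mathcal L$ be the linear space of the filters $g^\circ=N/(a_1b_0)$.

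Suppose that either $g$ or $g^\circ$ has squared norm $\|\cdot\|_n^2$ at most $L/n$. Then $|b-b_0|\le C|N|\le L/\sqrt n$, so $b$ is admissible. Since

$$g-g^\circ=g^\circ(b_0-b)/b=g(b_0-b)/b_0,$$

we have $\|g-g^\circ\|_n\le L/n$. Lemmas 2 and 4 then give $|\Gamma_n(g)-\Gamma_n(g^\circ)|\le L/\sqrt n$.

Let $\tilde g_n$ maximize $\Gamma_n$ on $\mathcal L$. Lemma 4 and (8) give $\Gamma_n(\tilde g_n)=O(\log\log n)$ and $n\|\tilde g_n\|_n^2\le L$. By Step 4 and Pythagoras' theorem,

$$\|(\hat g_n^\circ-\tilde g_n)\epsilon\|_n^2=\Gamma_n(\tilde g_n)-\Gamma_n(\hat g_n^\circ)\le L/\sqrt n .$$

So $\|\hat g_n^\circ-\tilde g_n\|_n^2\le Ln^{-3/2}$. With $\tilde f_n=(\tilde g_{n-1}\epsilon)_n$, Lemma 1 gives

$$(\hat f_n-\tilde f_n-\tau_n)^2\le Ln^{-3/2}(1+H_n^2),$$

which is summable. It is thus enough to prove (iii) for $\tilde C_T=\sum_{t\le T}\tilde f_t^2$.

This is the cost in a linear regression of $\epsilon$ on the $p+q$ sequences $z^j\epsilon/(a_1b_0)$, and we follow Wei's determinant argument [15]. Let $V_t$ be their Gram matrix and put $h_t=1-\det V_{t-1}/\det V_t$. Sums start once $V_{t-1}$ is invertible. The residual sum of squares increases at time $t$ by $(1-h_t)(\epsilon_t+\tilde f_t)^2$. Therefore

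$$(1+o(1))\tilde C_T=\sum_{t\le T}h_t(\epsilon_t+\tilde f_t)^2+O(\log\log T).$$

The leverage $h_n$ is $\mathcal F_{n-1}$-measurable, and

$$h_n=\sup_{0\ne g\in\mathcal L}\frac{(g\epsilon)_n^2}{\|g\epsilon\|_n^2}\le\frac{LH_n^2}{n}\to0 .$$

By (7), $\det V_T\to\infty$, so $\sum_{t\le T}h_t\sim\log\det V_T$. The series $\sum_t(h_t/\sum_{s\le t}h_s)^{\alpha/2}$ converges. Chow's theorem and Kronecker's lemma therefore give $\sum h_t\epsilon_t^2\sim\sum h_t$. Also $\sum h_t\tilde f_t^2=o(\tilde C_T)+O(1)$, and Cauchy–Schwarz disposes of the cross term. Hence $\tilde C_T\sim\log\det V_T$.

By (8), $V_n$ is within a factor $L$, as a quadratic form, of $n$ times the Gram matrix of the filters $z^j/(a_1b_0)$. By partial fractions, the complexification of $\mathcal L$ has a basis consisting of geometrically decaying sequences and the sequences $(t^i\lambda_j^t)_{t\ge1}$, $0\le i<m_j$. Here the $\lambda_j$ are the distinct reciprocal zeros of $U/D$.

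Divide each of the latter sequences by $n^{i+1/2}$. The Gram matrix of the basis then converges to a block diagonal matrix. There is one positive definite block for the decaying sequences and one Hilbert matrix for each $\lambda_j$. Since $\sum_{i<m}(2i+1)=m^2$,

$$\log\det V_n=\Big(p+q+\sum_jm_j^2\Big)\log n+O(\log\log n).$$

This proves (iii).

*Step 6: with a common factor, the fitted filter is large.* Let $r\ge1$. Fix $\eta\in(0,1)$ and $K>0$, and put $n_i=\lfloor(1+\eta)^i\rfloor$. We claim that almost surely

$$n_i\|\hat g_{n_i}\|_{n_i}^2>K\quad\text{for a set of indices $i$ of density one}. \tag{18}$$

By (15), $N(\hat\theta_n)\to0$. The zero set of the affine map $N$ consists of the pairs $(a_1\omega,b_0\omega)$ with $\deg\omega\le r$ and $\omega(0)=1$. So every limit point of $\hat b_n$ has the form $b_0\omega$. By compactness and continuity of roots, $\hat b_n$ eventually has at most $r$ reciprocal zeros of modulus above $\rho$.

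Take $\delta$ from Lemma 6 and apply Lemma 7 with $\delta/2$. Let $I_i$ indicate that one of their two exceptional events occurs at $n_i$. Then $EI_i\le Ci^{-c}$, so $\sum I_i/i<\infty$ almost surely. By Kronecker's lemma, the exceptional indices have density zero.

At every other large index, some filter in $\mathcal T_{n_i}$ has a gain exceeding that of every filter in $\mathcal B_{n_i}(K)$ by at least $\delta\log W_{n_i}$. Step 4 then shows that $\hat g_{n_i}\notin\mathcal B_{n_i}(K)$. This proves (18).

*Step 7: a large fitted filter forces a cost.* Write $n=n_i$, $n'=n_{i+1}$ and $\ell=\lfloor(n'-n)/2\rfloor$, with $i$ large. By Lemma 1 we can choose $K=K(\eta)$ so that $n\|\hat g_n\|_n^2>K$ implies $\ell\|\hat g_n\|_\ell^2\ge1$.

Freeze the estimate at time $n$ and put $f_t=f_t(\hat\theta_n)$ for $n<t\le n'$. Define

$$\mathcal E_i=\{A_{n'}-A_n\ge\kappa\}\cup\{C_{n'}-C_n\ge\kappa\}\cup\Big\{\max_{n<t\le n'}f_t^2\ge\kappa\Big\}.$$

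We show that there is $\kappa>0$, depending only on the law of $\epsilon_1$ and not on $\eta$, such that

$$\Pr(\mathcal E_i\mid\mathcal F_n)\ge\kappa\quad\text{on }\{n\|\hat g_n\|_n^2>K\}. \tag{19}$$

Work conditionally on $\mathcal F_n$ on that event. Let $0<v<c_0$ and $\kappa\le\min(v/16,c_0/2)$, and suppose that $\Pr(\mathcal E_i)<\kappa$. Let $\chi_t$ indicate that both $\sum_{n<s\le t}f_s^2$ and $\sum_{n<s\le t}\hat f_s^2$ are at most $v$. This sequence is predictable and nonincreasing. Put

$$Y=2\sum_{n<t\le n'}\chi_t\epsilon_t(\hat f_t-f_t),\qquad V=\sum_{n<t\le n'}\chi_t(\hat f_t-f_t)^2\le4v .$$

By (6), with probability at least $c_0/2$ the event $\mathcal E_i$ fails and $\sum f_t^2\ge c_0$. In that case $\sum\chi_tf_t^2\ge15v/16$ and $\sum\hat f_t^2\le v/16$, so $V\ge v/2$. With the Burkholder–Rosenthal inequality, we obtain

$$EY=0,\qquad EY^2\ge c_0v,\qquad E|Y|^\alpha\le Cv^{\alpha/2}.$$

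Hölder's inequality gives $EY^+=\frac12E|Y|\ge c\sqrt v$. The Paley–Zygmund inequality then gives $\Pr(Y\ge c_1\sqrt v)\ge c_1$, where $c_1>0$ depends only on the law of $\epsilon_1$.

On the other hand, (12) and $S_t(\hat\theta_t)\le S_t(\hat\theta_n)$ give

$$\sum_{n<s\le t}(\epsilon_s+\hat f_s)^2\le\sum_{n<s\le t}(\epsilon_s+f_s)^2+A_t-A_n .$$

Apply this at the last $t$ with $\chi_t=1$, or at $t=n$ if there is none. It shows that $Y\le v+\kappa<2v$ outside $\mathcal E_i$. Choose $v$ with $2v\le c_1\sqrt v$, and require also $\kappa\le c_1$. Then $\Pr(\mathcal E_i)\ge c_1\ge\kappa$, a contradiction. This proves (19).

By (18), (19) and the strong law for bounded martingale differences, the events $\mathcal E_i$ occur with lower density at least $\kappa$. The third event in their definition occurs only finitely often, by (15) and Lemma 2. Hence

$$\liminf_{T\to\infty}\frac{A_T+C_T}{\log T}\ge\frac{\kappa^2}{\log(1+\eta)}\quad a.s.$$

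Letting $\eta\to0$ along a sequence gives $(A_T+C_T)/\log T\to\infty$. By (13) and (17), $A_T\le2C_T+C\log T$ for large $T$. Therefore $C_T/\log T\to\infty$, which completes (iv). □

**Remark 1.** For $q=q_0=0$ and $D=1$, the constant in (iii) is Wei's [15], in the almost sure form conjectured in [12]. For $U=D=1$, it is Gerencsér's [6].

**Remark 2.** The exponent in (ii) comes from the zero starting values of conditional least squares. A fitted moving average root at distance $\delta$ from the circle adds about $T\delta$ to the cost through the noise. It also leaves a starting error of total size $\delta^{1-2k}$. The theorem makes no claim about forecasts based on the exact likelihood.

## 3. Implications and applications of the main theorem

The principal consequence is that one criterion, with no penalty to choose and no unit root pretest, identifies the entire model.

**Corollary 1.** *Assume that $\epsilon_1$ has no atoms. Consider any finite list of candidates containing $(U,p_0,q_0)$, with a common $t_0$. Almost surely, $(U,p_0,q_0)$ is the unique minimizer of $PLS_T$ for all large $T$. The forecaster that uses at time $t$ a minimizer of $PLS_{t-1}$ satisfies*

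$$C_T/\log T\to(p_0+q_0)\sigma^2\quad a.s.$$

*The assumption on atoms is unnecessary if every listed $D$ divides $U$.*

*Proof.* The candidate $(U,p_0,q_0)$ falls under (iii), with limit $(p_0+q_0)\sigma^2$. Any other candidate under (iii) has $D\mid U$, $p\ge p_0+\deg(U/D)$ and $q\ge q_0$, so its limit is strictly larger. Every remaining candidate has $C_T/\log T\to\infty$. Now apply (2). The selected forecaster differs from that of $(U,p_0,q_0)$ at only finitely many times. □

Taking $U=D=1$ gives strong consistency of PLS for stationary ARMA orders. When $U\ne1$, the selected forecaster saves $\sigma^2\sum_j(m_j+m_j^2)\log T$ asymptotically over the smallest correct model in levels, where the $m_j$ are the multiplicities of the zeros of $U$. For one simple unit root this is the gain $2\sigma^2\log T$ discussed by Lin and Wei [12].

All four cases of Theorem 1 already arise when the data are a random walk with continuously distributed steps.

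| Fitted ARIMA model | Growth of $C_T$ |
|---|---|
| $(0,1,0)$ | bounded |
| $(1,1,0)$ or $(0,1,1)$ | $\sigma^2\log T$ |
| $(1,0,0)$ | $2\sigma^2\log T$ |
| $(1,1,1)$ | faster than $\log T$, at most a power of $\log T$ |
| $(0,2,1)$ | $\sqrt T$, up to logarithmic factors |
| $(p,2,0)$ | at least linear |

Thus one redundant pair of AR and MA coefficients eventually costs more than any fixed number of redundant AR coefficients.

The theorem also limits the analogy between PLS and BIC. By (12), $PLS_T$ equals the residual sum of squares plus $A_T+O(1)$, so $A_T$ is the implicit penalty of PLS. For correct stationary autoregressions it is asymptotic to the BIC penalty [9, 16]. In case (iv), comparison with the true parameter shows that $Q_T$ is bounded below. Equation (13) then gives $A_T/\log T\to\infty$. No penalty proportional to $\log T$ reproduces PLS on the ARMA class.

## 4. Conclusions

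We have classified the accumulated cost of least squares forecasts from ARIMA models, correct or not, and deduced that PLS recovers the differencing operator and both orders almost surely. Neither identifiability of the candidates nor a margin between the fitted roots and the unit circle is needed.

The results concern global minimizers of the conditional sum of squares and a finite list of candidates. We have not determined the exact growth rate in case (iv), or whether the logarithmic factor in case (ii) can be removed.
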